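\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Short Entropy Proof of the Mixing Bound\\
for Non-smooth Composite Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mou, Flammarion, Wainwright and Bartlett introduced a Metropolis-adjusted
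proximal algorithm for densities proportional to $\exp(-f-g)$ on $\R^d$,
with $f$ smooth and dissipative and $g$ convex and Lipschitz. Under a
log-Sobolev inequality, they bounded its mixing time by
$O(d\log(d/\eps))$. We give a short proof of this bound from textbook
inequalities. One step of the chain is close to a Gaussian step, and this
forces the relative entropy to decay. The argument needs no conductance,
isoperimetry, stochastic calculus or laziness, and it allows larger
stepsizes. We also show that two conditions on the parameters, implicit in
the original proof but absent from its statement, cannot be omitted.
\end{abstract}

\section{Introduction}

Many posterior distributions in high-dimensional statistics combine a
smooth likelihood with a non-smooth prior, the Bayesian Lasso being the
standard example. Their densities have the composite form
\begin{align*}
  \pi(x)\propto e^{-U(x)},\qquad U=f+g,
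\end{align*}
with $f$ smooth and $g$ convex. In optimization, proximal methods remove
the cost of the non-smooth term. Mou et al.~\cite{MFWB} designed a
Metropolis-Hastings chain that does the same for sampling. Their main
theorem bounds its mixing time by $O(d\log(d/\eps))$ when $\pi$ satisfies
a log-Sobolev inequality and $g$ is $O(\sqrt d)$-Lipschitz.

The original proof is long. A coupling of two diffusions shows that a
proposal is accepted with probability at least about $1/2$. This is too
weak for a triangle inequality, so the kernels conditioned on acceptance
and the rejection probabilities at nearby points are compared in separate
calculations. The outcome is then passed through Gaussian isoperimetry and
the theory of the conductance profile.

In this paper, we replace both halves of that argument. First, with a
suitable normalization, $g$ enters the density of the reversed proposal
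only through a partition function, and one supporting hyperplane bounds
this function. It follows that the whole transition kernel is close to a
Gaussian. Second, when the kernels at nearby points overlap, the entropy
lost in one step controls the local oscillation of the square root of the
new density. An average of infima over balls turns this oscillation into a
true gradient, to which the log-Sobolev inequality applies directly.

\subsection{Related work}

\paragraph{Composite sampling:}
The algorithm, the assumptions and the bound to be proved are due to Mou
et al.~\cite{MFWB}. We follow their 2019 version, which assumes a
log-Sobolev inequality; the journal version is phrased in terms of
isoperimetric inequalities. Lee et al.~\cite{LST21} and Liu and
Chewi~\cite{LC} use a similar oracle in different algorithms, the latter
with dimension dependence $\widetilde O(\sqrt d)$. Their results do not
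concern the chain studied here.

\paragraph{Overlap and conductance:}
Overlap of the kernels at nearby points is the usual input to the
conductance method~\cite{Lov,CDWY}. Dwivedi et al.~\cite{DCWY} verify it
for smooth potentials by a triangle inequality through Gaussian laws, as
we do. The conductance method also needs isoperimetry, and the passage to
it from a log-Sobolev inequality~\cite{BL} depends on a lower bound on the
curvature. Goyal et al.~\cite{GDK} dispense with curvature, but for small
steps the resulting rate is the square of the expected one; see Liu and
Tong~\cite[Remark 4.3]{LT}.

\paragraph{Direct transfer of functional inequalities:}
The work closest to our second step is that of Andrieu and
Power~\cite{AP}. They transfer Poincar\'e inequalities from a diffusion to
a chain by splitting a function into a smooth part and a remainder. Their
transfer theorem smooths with a differentiable kernel whose quadratic form
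is dominated by that of the chain. We use a splitting of the same kind,
but our smoothing is nonlinear, needs only overlap, and is applied to
entropy. Several ingredients have classical counterparts. Controlling the
variation of a conditional expectation by a conditional entropy is the
pattern of two-scale proofs of log-Sobolev inequalities~\cite{GOVW}.
Condition~\eqref{eq:coarse} below is a fixed-scale form of Haj{\l}asz's
pointwise inequality~\cite{Haj}, and extrema over balls are a standard
device in co-area arguments~\cite{BH}. Lemma~\ref{lem:stable} is a
relative of the comparison between Kullback-Leibler and Hellinger
distances for bounded likelihood ratios~\cite{BM}.

\paragraph{Estimates on the target:}
Working on the set where $\nabla f$ is small, rather than on a ball, is an
idea of Lee et al.~\cite{LST20}; see~\cite{AC} for gradient concentration
without convexity. It is also known that dissipativity implies a
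Poincar\'e inequality with an exponentially large constant~\cite{BBCG}. We
prove the versions of these facts that we need.

\paragraph{Basic definitions and notation:}
We write $|\cdot|$ for the Euclidean norm and use $\pi$ for both the
target and its density. Unless another law is indicated, $\E$ and $\Var$
refer to $\pi$, and $\|\cdot\|$ is the norm of $L^2(\pi)$. For $h\ge0$,
let $\Ent(h)=\E[h\log h]-\E h\,\log\E h$. If $\E h=1$, this is the
Kullback-Leibler divergence $\KL(h\pi\,\|\,\pi)$. Total variation distance
is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and $\Tmix(\eps)$ is the first $n\ge1$ at
which the law of the iterate $X_n$ is within distance $\eps$ of $\pi$. A
kernel acts on functions by $\T h(x)=\int h\,d\T_x$.

\section{Metropolis-adjusted Proximal Algorithm}
\label{sec:alg}

We recall Algorithm 1 of~\cite{MFWB}. It has a stepsize $\eta>0$ and
starts from $X_0\sim\pi_0:=\mathcal N(x_0,\frac1{L+1}I)$, with $x_0$ and
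$L$ as in the assumptions below. At the state $x$, it proposes a point $y$
with density
\begin{align}\label{eq:proposal}
  p(x,y)\propto
  \exp\Big(-\frac{|y-x+\eta\nabla f(x)|^2}{4\eta}-g(y)\Big).
\end{align}
It moves to $y$ with probability $\min\{1,q(x,y)/p(x,y)\}$, where
\begin{align*}
  q(x,y):=e^{U(x)-U(y)}\,p(y,x),
\end{align*}
and otherwise stays at $x$. The transition law $\T_x$ thus consists of the
density $\min\{p(x,\cdot),q(x,\cdot)\}$ and an atom at $x$. The chain is
reversible with respect to $\pi$. Hence if $X_n$ has density $h$ relative
to $\pi$, then $X_{n+1}$ has density $\T h$.

\section{Main results}

We state the theorem in Section~\ref{sec:statement}, and the facts on
which its proof rests in Section~\ref{sec:overview}.

\subsection{Statement of the main result}
\label{sec:statement}

The four assumptions are those of~\cite{MFWB}. They do not require $f$ to
be convex.

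\begin{assumption}[Log-Sobolev inequality]\label{as:lsi}
For some $\lambda>0$, every Lipschitz $h\ge0$ with $\E h=1$ satisfies
$\Ent(h)\le\frac1{2\lambda}\E[|\nabla h|^2/h]$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Dissipativity]\label{as:diss}
For some $x_0\in\R^d$ and $\mu,\beta>0$, and for all $x$,
\[
  \ip{\nabla f(x)}{x-x_0}\ge\tfrac\mu2|x-x_0|^2-\beta .
\]
\end{assumption}

\begin{assumption}[Regularizer]\label{as:g}
The function $g$ is convex and $M$-Lipschitz.
\end{assumption}

Let $A_0:=|\nabla U(x_0)|$, where $\nabla g(x_0)$ may be any subgradient
of $g$ at $x_0$. Set $\kappa:=L/\mu$ and
\begin{align}\label{eq:w}
  w:=2d\log\frac{4(L+1)}{\mu}+\Big(1+\frac4\mu\Big)A_0^2+4M^2
     +64\kappa\beta,
  \qquad W:=e^w .
\end{align}
Letting $|x|\to\infty$ in Assumptions~\ref{as:smooth} and~\ref{as:diss}
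shows that $\mu\le2L$. In particular, $w\ge(2\log2)\,d>d$.

\begin{theorem}\label{thm:main}
There are universal constants $c,C_0>0$ such that, under
Assumptions~\ref{as:lsi}--\ref{as:g}, for every $\eps\in(0,1)$ and every
stepsize
\begin{align}\label{eq:step}
  \eta\le\frac{c}{M^2+L\,(w+\log(1/\eps))},
\end{align}
the chain of Section~\ref{sec:alg} satisfies
\[
  \Tmix(\eps)\le\frac{C_0}{\lambda\eta}\,\log\frac w\eps .
\]
\end{theorem}

To recover the bound of Mou et al., define
\[
  B:=\Big(L+\frac1\mu\Big)A_0^2+M^2+\beta+d\log\frac{4(L+1)}\mu
     +\log\frac1\eps,
  \qquad R:=C\sqrt{B/\mu},
\]
where $C$ is a sufficiently large universal constant.

\begin{corollary}[Theorem 1 of~\cite{MFWB}]\label{cor:orig}
Suppose that Assumptions~\ref{as:lsi}--\ref{as:g} hold, and that
\begin{enumerate}
\item[(a)] $M^2\le L^2B/\mu$, which is automatic when $L^2\ge\mu$;
\item[(b)] $d\ge2$ and $\max(\mu,1/\mu,L,M,\beta,A_0)\le d^k$ for a fixed
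  exponent $k$.
\end{enumerate}
Then with stepsize $\eta=1/(2L^2R^2+Ld)$ and a constant $C'$ depending
only on $k$,
\[
  \Tmix(\eps)\le\frac{C'L^2}{\lambda\mu}\,B\,\log\frac d\eps .
\]
\end{corollary}

Condition (a) and the term $1/\mu$ in (b) are not printed in the original
statement. Appendix~\ref{app:examples} shows that the statement is false
if either is left out, and both are implicit in the original proof. That
proof is carried out with a stepsize of order
$1/(M^2+L^2(A_0^2+R^2)+Ld)$, whose term $M^2$ is missing from the printed
stepsize. It also bounds by $O(\log d)$ the logarithm of a quantity that
contains $A_0^2/\mu$. Theorem~\ref{thm:main} needs neither condition, and
by inequality~\eqref{eq:wB} below it covers the stepsize of the original
proof for all values of the parameters.

Theorem~\ref{thm:main} also permits longer steps. Suppose that $f$ is
$\mu$-strongly convex with $\mu\ge1$, that $x_0$ minimizes $f$, and that
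$M=O(\sqrt d)$. Then $\lambda=\mu$, $A_0\le M$, and $\beta$ may be taken
arbitrarily small, so $w=O(d\log(2\kappa))$. The largest stepsize
in~\eqref{eq:step} gives a mixing time of $\kappa d$ up to logarithmic
factors, in place of the $\kappa^2d$ of~\cite{MFWB}.

\subsection{Proof Overview}
\label{sec:overview}

We follow the relative entropy of $X_n$, using three facts.

\subsubsection{Fact 1: One step is nearly Gaussian}

\begin{lemma}\label{lem:gauss}
Let $\G_x:=\mathcal N(x,2\eta I)$. Under Assumptions~\ref{as:smooth}
and~\ref{as:g}, for all $x\in\R^d$ and $\eta>0$,
\[
  \TV(\T_x,\G_x)\le5\sqrt{\eta\,\big(M^2+|\nabla f(x)|^2+Ld\big)} .
\]
\end{lemma}

\noindent See Section~\ref{sec:gauss} for the proof. Overlap of the
kernels at nearby points follows by the triangle inequality.

\subsubsection{Fact 2: Overlap makes the entropy decay}

\begin{proposition}\label{prop:ent}
Let $\pi$ satisfy Assumption~\ref{as:lsi}, and let $\T$ be a Markov kernel
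that preserves $\pi$. Suppose that $\TV(\T_x,\T_y)\le\frac34$ for all
$x,y$ in a Borel set $\Omega$ with $|x-y|\le\Delta$. Let $w\ge1$ and
$W=e^w$. Then every Borel function $h:\R^d\to[0,W]$ with $\E h=1$
satisfies
\begin{align}\label{eq:ent}
  \Ent(\T h)\le K\,\big\{\Ent(h)-\Ent(\T h)+W\pi(\Omega^c)\big\}
\end{align}
with $K=512\,(\frac1{\lambda\Delta^2}+w)$. If
$\Var(v)\le C_P\|\nabla v\|^2$ for all bounded Lipschitz $v$,
then~\eqref{eq:ent} also holds with $K=512\,W(\frac{C_P}{\Delta^2}+1)$.
\end{proposition}

\noindent See Section~\ref{sec:ent} for the proof. The first value of $K$
gives the rate of mixing. The second is very crude. It serves only to keep
the error $KW\pi(\Omega^c)$ small, however small $\lambda$ may be.

\subsubsection{Fact 3: The start is warm and large gradients are rare}

\begin{lemma}\label{lem:warm}
Under Assumptions~\ref{as:smooth}--\ref{as:g}, with $W$ as
in~\eqref{eq:w}, we have $\pi_0\le W\pi$. Moreover,
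$\Var(v)\le\frac{4W^2}{L}\|\nabla v\|^2$ for all bounded Lipschitz $v$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Under Assumptions~\ref{as:smooth}--\ref{as:g}, we have
$\E\,e^{|\nabla f|^2/(4L)}\le2^d\,e^{M^2/(2L)}$.
\end{lemma}

\noindent These are proved in Section~\ref{sec:warm} and
Appendix~\ref{app:tail}, respectively.

\section{Proofs}

We first deduce the theorem from the three facts, and then prove them.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Some known results}

We use the following textbook inequalities; see, e.g.,
\cite[Chapters 4 and 5]{BGL}.
\begin{itemize}
\item \emph{Pinsker's inequality:} $\TV(P,Q)^2\le\frac12\KL(P\,\|\,Q)$.
\item \emph{Gaussian log-Sobolev and Poincar\'e inequalities:} for
  $G=\mathcal N(x,\sigma^2I)$,
  \[
    \KL(P\,\|\,G)\le\tfrac{\sigma^2}2\,
      \E_P\big|\nabla\log\tfrac{dP}{dG}\big|^2
    \qquad\text{and}\qquad
    \Var_G(v)\le\sigma^2\,\E_G|\nabla v|^2,
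  \]
  whenever $\log\frac{dP}{dG}$ and $v$ are Lipschitz.
\item \emph{The entropy inequality:} $\E[h\psi]\le\Ent(h)$ for bounded
  $h\ge0$ and bounded $\psi$ with $\E e^\psi=1$.
\item \emph{Herbst's bound:} under Assumption~\ref{as:lsi},
  $\E e^{t(v-\E v)}\le e^{t^2/(2\lambda)}$ for all $1$-Lipschitz $v$ and
  $t\in\R$.
\end{itemize}
The last of these is used only to see that $\lambda\le L$. Indeed,
$U(x)\le\frac L2|x|^2+O(1+|x|)$, so integrating over the unit ball around
$(t/L)e_1$ gives $\E e^{tx_1}\ge e^{t^2/(2L)-O(t)}$ as $t\to\infty$.

\subsubsection{Main argument}

Put $N:=1/(\eta L)$. Condition~\eqref{eq:step} says that
\begin{align}\label{eq:N}
  M^2/L+w+\log(1/\eps)\le cN ,
\end{align}
so in particular $N\ge1/c$. Take $c\le\frac1{2000}$, and define
\[
  \Omega:=\big\{x:\ \eta|\nabla f(x)|^2\le\tfrac1{2000}\big\},
  \qquad \Delta:=\sqrt\eta .
\]
We have $\eta(M^2+Ld)\le c$ because $d\le w$, and
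$\TV(\G_x,\G_y)\le|x-y|/\sqrt{8\eta}$ by Pinsker's inequality. For
$x,y\in\Omega$ with $|x-y|\le\Delta$, Lemma~\ref{lem:gauss} therefore
gives
\[
  \TV(\T_x,\T_y)\le\frac{10}{\sqrt{1000}}+\frac1{\sqrt8}<\frac34 .
\]

By Lemma~\ref{lem:warm}, the density $h_n=\T^n(\pi_0/\pi)$ of $X_n$
relative to $\pi$ takes values in $[0,W]$. Since
$1\le w\le N\le1/(\lambda\eta)$, Proposition~\ref{prop:ent} with
$C_P=4W^2/L$ shows that each $h_n$ satisfies~\eqref{eq:ent} with
\[
  K=\min\Big\{\frac{1024}{\lambda\eta},\ 2560\,W^3N\Big\}.
\]
Lemma~\ref{lem:tail}, Markov's inequality and~\eqref{eq:N} yield
\[
  KW\pi(\Omega^c)\le2560\,N\,W^4\,2^d\,e^{M^2/(2L)}\,e^{-N/8000}
  \le\eps^2\cdot2560\,N\,e^{(5c-1/8000)N}\le\eps^2,
\]
where the last step holds for a small enough universal $c$, because
$N\ge1/c$.

Write $E_n:=\Ent(h_n)$. We have shown that
$E_{n+1}\le K(E_n-E_{n+1})+\eps^2$, that is,
\[
  E_{n+1}-\eps^2\le\frac K{K+1}\,(E_n-\eps^2).
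\]
Since $E_0\le w$, it follows that $E_n\le2\eps^2$ for all
$n\ge(K+1)\log(w/\eps^2)$. By Pinsker's inequality, the law of such an
$X_n$ is within $\eps$ of $\pi$. As $K+1\le1025/(\lambda\eta)$ and
$w\ge2\log2>1$, the theorem follows. \qed

\subsubsection{Proof of Corollary~\ref{cor:orig}}

From $\mu\le2L$ we get $L+1/\mu\ge1$ and $\kappa\ge\frac12$, and hence
\begin{align}\label{eq:wB}
  d\le w+\log(1/\eps)\le5(B-\beta)+64\kappa\beta\le64\kappa B .
\end{align}
The given stepsize therefore satisfies
$2C^2L^2B/\mu\le1/\eta\le(2C^2+64)L^2B/\mu$. By (a) and~\eqref{eq:wB}, the
denominator in~\eqref{eq:step} is at most $65L^2B/\mu$. So
Theorem~\ref{thm:main} applies once $2C^2\ge65/c$. Finally, (b) gives
$\log w=O(\log d)$. \qed

\subsubsection{Warmness of the start: proof of Lemma~\ref{lem:warm}}
\label{sec:warm}

We may assume that $x_0=0$ and $U(0)=0$. Let $e$ be a unit vector, $r\ge0$
and $\rho:=\sqrt{\beta/L}$. Dissipativity at $(r+\rho)e$ and smoothness
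give
\[
  \ip{\nabla f(re)}{e}\ge\frac{\mu(r+\rho)}2-\frac\beta{r+\rho}-L\rho
  \ge\frac{\mu r}2-2\sqrt{L\beta}.
\]
The case $r=0$ shows that $|\nabla f(0)|\le2\sqrt{L\beta}$, whence
$|\nabla g(0)|\le A_0+2\sqrt{L\beta}$. Since $g$ is convex, we obtain
$\frac{d}{dr}U(re)\ge\frac{\mu r}2-a$ for almost every $r$, where
$a:=A_0+4\sqrt{L\beta}$. The negative part of $\frac{\mu r}4-a$ has
integral $D:=2a^2/\mu$ over $r\ge0$. Therefore
\begin{align}\label{eq:radial}
  U(x)-U(tx)\ge\tfrac\mu8(1-t^2)|x|^2-D
  \qquad\text{for all }x\in\R^d,\ t\in[0,1].
\end{align}
In the other direction, $|\nabla f(0)|\le A_0+M$ gives
\[
  U(x)\le\tfrac L2|x|^2+(A_0+2M)|x|\le\tfrac{L+1}2|x|^2+D',
  \qquad D':=A_0^2+4M^2 .
\]

Let $\tau:=\sqrt{\mu/(4(L+1))}<1$. Definition~\eqref{eq:w} ensures that
$\tau^{-d-2}e^{D+D'}\le W$. The last display and the case $t=0$
of~\eqref{eq:radial} say that
\[
  e^{-D'}\pi_0(x)\le\pi_0(0)\,e^{-U(x)}\le e^{D}\pi_0(\tau x).
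\]
Integrating, $e^{-D'}\le\pi_0(0)\int e^{-U}\le e^D\tau^{-d}$. It follows
that $\pi_0\le W\pi$, which is the first claim. It also follows that, for
$X\sim\pi$, the density $\tau^{-d}\pi(\cdot/\tau)$ of $\tau X$ is at most
$W\pi_0$.

For the second claim, these two comparisons and the Gaussian Poincar\'e
inequality give
\[
  \Var\big(v(\tau X)\big)\le W\Var_{\pi_0}(v)
  \le\frac{W^2}{L}\|\nabla v\|^2 .
\]
For almost every $x$, we have
$(v(x)-v(\tau x))^2\le\int_\tau^1|x|^2|\nabla v(tx)|^2\,dt$. Substituting
$y=tx$, and bounding $\pi(y/t)$ by~\eqref{eq:radial}, we find that
\[
  \E\big(v(X)-v(\tau X)\big)^2\le\tau^{-d}e^D\int|\nabla v(y)|^2
  \Big(\int_0^1\frac{|y|^2}{t^3}\,e^{-\mu(t^{-2}-1)|y|^2/8}\,dt\Big)
  \pi(y)\,dy .
\]
The inner integral equals $4/\mu=\tau^{-2}/(L+1)$ for $y\neq0$, so the
right-hand side is at most $\frac WL\|\nabla v\|^2$. Thus
$\Var(v)\le\frac{2(W^2+W)}L\|\nabla v\|^2$. \qed

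\subsection{Analysis of one step: proof of Lemma~\ref{lem:gauss}}
\label{sec:gauss}

Let $\gamma$ be the density of $\mathcal N(0,2\eta I)$. Expanding the
square in~\eqref{eq:proposal} gives
\begin{align}\label{eq:p}
  p(x,x+\xi)=\frac{\gamma(\xi)\,e^{-\phi_x(\xi)}}{z(x)},\qquad
  \phi_x(\xi):=g(x+\xi)-g(x)+\tfrac12\ip{\nabla f(x)}{\xi},
\end{align}
where $z(x):=\E_\gamma e^{-\phi_x}$. For $y=x+\xi$, the values of $g$
cancel in $q$, leaving
\begin{align}\label{eq:q}
  q(x,y)=\frac{\gamma(\xi)}{z(y)}
  \exp\Big(f(x)-f(y)+\tfrac12\ip{\nabla f(y)}{\xi}\Big).
\end{align}
The function $\phi_y$ is convex, vanishes at $0$, and is Lipschitz with
constant $\ell(y):=M+\frac12|\nabla f(y)|$. Hence
$\phi_y\ge\ip{b}{\cdot}$ for some $b$ with $|b|\le\ell(y)$, and so
\begin{align}\label{eq:z}
  z(y)\le\E_\gamma e^{-\ip{b}{\cdot}}=e^{\eta|b|^2}\le e^{\eta\ell(y)^2}.
\end{align}

Now fix $x$ and put $\zeta^2:=\eta(M^2+|\nabla f(x)|^2+Ld)$. We may assume
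that $\zeta\le1$. Note that $\ell(x)^2\le\frac54(M^2+|\nabla f(x)|^2)$.
Viewing $p$ and $q$ as functions of $\xi$, and recalling that $\T_x$
dominates their minimum, we have
\[
  \TV(\T_x,\G_x)\le\int(\gamma-p)_++\int(\gamma-q)_+ .
\]
The first integral is $\TV(p,\gamma)$. The Gaussian log-Sobolev inequality
gives $\KL(p\,\|\,\gamma)\le\eta\ell(x)^2$, so this integral is at most
$\zeta$ by Pinsker's inequality.

For the second integral, we combine~\eqref{eq:q} and~\eqref{eq:z} with the
smoothness of $f$ and the bound $\ell(y)\le\ell(x)+\frac L2|\xi|$. This
yields
\[
  \log\frac\gamma q\le\tfrac12\ip{\nabla f(x)}{\xi}+L|\xi|^2
  +2\eta\ell(x)^2+\tfrac12\eta L^2|\xi|^2 .
\]
Since $1-q/\gamma\le\log(\gamma/q)$, $\E_\gamma|\xi|^2=2\eta d$ and
$\eta L\le1$, we conclude that
\[
  \int(\gamma-q)_+\le\sqrt{\eta/2}\,|\nabla f(x)|+2\eta\ell(x)^2+3\eta Ld
  \le\zeta+3\zeta^2\le4\zeta .
\]
The two integrals sum to at most $5\zeta$. \qed

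\subsection{From overlap to entropy decay}
\label{sec:ent}

We prove Proposition~\ref{prop:ent} using two auxiliary lemmas about
functions, whose proofs follow in Section~\ref{sec:aux}.

\begin{lemma}\label{lem:smooth}
Let $u$ and $s\ge0$ be bounded functions on $\R^d$ such that
\begin{align}\label{eq:coarse}
  |u(x)-u(y)|\le s(x)+s(y)\qquad\text{whenever }|x-y|\le\Delta .
\end{align}
Then there is a bounded Lipschitz function $v$ with $|u-v|\le s$
everywhere and $|\nabla v|\le4s/\Delta$ almost everywhere.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $u\ge0$ satisfy $\|u\|=1$ and $u^2\le e^w$, where $w\ge1$. For every
bounded measurable $v$,
\[
  \Ent(u^2)\le4\Ent(v^2)+52\,w\,\|u-v\|^2 .
\]
\end{lemma}

\subsubsection{Proof of Proposition~\ref{prop:ent}}

Define
\[
  u:=\sqrt{\T h}\qquad\text{and}\qquad
  \sigma(x):=\big\|\sqrt h-u(x)\big\|_{L^2(\T_x)} .
\]
Both take values in $[0,\sqrt W]$. Apply the inequality
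$(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ with $a=h(y)$ and $b=\T h(x)$, and
integrate against $\T_x(dy)$. This gives
$\sigma^2\le\T(h\log h)-\T h\log\T h$, both sides being zero where
$\T h=0$. Since $\T$ preserves $\pi$,
\[
  \|\sigma\|^2\le\Ent(h)-\Ent(\T h).
\]

Let $x,y\in\Omega$ with $|x-y|\le\Delta$. The measure $\min(\T_x,\T_y)$
has mass at least $\frac14$. The triangle inequality in its $L^2$ space,
applied to the function $\sqrt h$ and the constants $u(x)$ and $u(y)$,
gives
\[
  \tfrac12|u(x)-u(y)|\le\sigma(x)+\sigma(y).
\]
Set $s:=2\sigma$ on $\Omega$ and $s:=\sqrt W$ outside $\Omega$.
Then~\eqref{eq:coarse} holds on all of $\R^d$, and
\begin{align}\label{eq:s}
  \|s\|^2\le4\,\big\{\Ent(h)-\Ent(\T h)+W\pi(\Omega^c)\big\}.
\end{align}

Take $v$ from Lemma~\ref{lem:smooth}. Assumption~\ref{as:lsi} gives
$\Ent(v^2)\le\frac2\lambda\|\nabla v\|^2
\le\frac{32}{\lambda\Delta^2}\|s\|^2$, so by Lemma~\ref{lem:stable},
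\[
  \Ent(\T h)=\Ent(u^2)\le\Big(\frac{128}{\lambda\Delta^2}+52w\Big)\|s\|^2 .
\]
With~\eqref{eq:s}, this proves the first claim. For the second, we use
$\log t\le t-1$ and $0\le u\le\sqrt W$ to write instead
\[
  \Ent(u^2)\le\Var(u^2)\le4W\Var(u)\le8W\big(\Var(v)+\|s\|^2\big)
  \le8W\Big(\frac{16C_P}{\Delta^2}+1\Big)\|s\|^2,
\]
and again apply~\eqref{eq:s}. \qed

\subsubsection{Auxiliary lemmas for the proof of
Proposition~\ref{prop:ent}}
\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Put $\rho:=\Delta/2$, and define
\[
  m(x,r):=\inf_{|y-x|\le r}\{u(y)+s(y)\},\qquad
  v(x):=\frac1\rho\int_0^\rho m(x,r)\,dr .
\]
The integral exists because $m$ is monotone in $r$. For
$0\le r\le\Delta$, condition~\eqref{eq:coarse} and the choice $y=x$ show
that $|m(x,r)-u(x)|\le s(x)$. Hence $|v-u|\le s$.

If $|x'-x|=t\le\rho$, then $m(x',r)\ge m(x,r+t)$ by inclusion of balls.
Therefore
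\begin{align*}
  \rho\,\big(v(x)-v(x')\big)
  &\le\int_0^\rho\big(m(x,r)-m(x,r+t)\big)\,dr\\
  &=\int_0^t\big(m(x,r)-m(x,r+\rho)\big)\,dr\ \le\ 2t\,s(x).
\end{align*}
As $s$ is bounded and $x,x'$ can be exchanged, $v$ is Lipschitz. At a
point $x$ of differentiability, letting $x'\to x$ from the direction
$-\nabla v(x)$ gives $|\nabla v(x)|\le2s(x)/\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $E:=\Ent(u^2)$, $r:=\|u-v\|$ and $\psi:=\log\frac{1+u^2}2$. Then
\[
  \E e^\psi=1,\qquad\psi\ge\max(\log u,-1),\qquad|\psi|\le|\log u^2| .
\]
For every real $z$, we have $z^2\le(2+z_+)(e^{-z}-1+z)$. For $z\le0$ this
follows from the exponential series, and for $z\ge0$ it is equivalent to
$\tanh(z/2)\le z/2$. Taking $z=\log u^2$, multiplying by $u^2$ and
integrating, we obtain $\|u\psi\|^2\le(2+w)E$.

Now use the identity $u^2=v^2+2u(u-v)-(u-v)^2$. The entropy and
Cauchy-Schwarz inequalities give
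\[
  \frac E2\le\E[u^2\psi]\le\Ent(v^2)+2r\sqrt{(2+w)E}+r^2
  \le\Ent(v^2)+\frac E4+(9+4w)\,r^2 .
\]
The claim follows by rearranging, since $w\ge1$.
\end{proof}

\section{Conclusion}

The mixing bound for the Metropolis-adjusted proximal algorithm follows
from a comparison of one step with a Gaussian and a one-step entropy
inequality. Only the former depends on the form of the proposal.
Proposition~\ref{prop:ent} can therefore be used for other reversible
chains with an overlap bound, when the target satisfies a log-Sobolev
inequality but is not log-concave.

\appendix

\section{Tail bound for the gradient}
\label{app:tail}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The map $S(x):=x-\nabla f(x)/(2L)$ is Lipschitz and satisfies
$|S(x)-S(y)|\ge\frac12|x-y|$. It is therefore injective, with Jacobian at
least $2^{-d}$ in absolute value almost everywhere. A change of variables
gives $\int\pi(S(x))\,dx\le2^d$. On the other hand,
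\[
  U(S(x))-U(x)\le-\frac{3|\nabla f(x)|^2}{8L}+\frac{M|\nabla f(x)|}{2L}
  \le-\frac{|\nabla f(x)|^2}{4L}+\frac{M^2}{2L}.
\]
Hence $\pi(x)\,e^{|\nabla f(x)|^2/(4L)}\le e^{M^2/(2L)}\,\pi(S(x))$, and
it remains to integrate.
\end{proof}

\section{The two conditions in Corollary~\ref{cor:orig}}
\label{app:examples}

This appendix is not used in the proofs above. It shows that
Corollary~\ref{cor:orig} fails, for any choice of the constant $C$, if
either (a) or the bound on $1/\mu$ is removed. In both examples
$f(x)=\frac\mu2|x|^2$, $x_0=0$, $\beta=1$, and $\eta=1/(2L^2R^2+Ld)$. The
potential is $\mu$-strongly convex, so Assumption~\ref{as:lsi} holds with
$\lambda=\mu$ by the Bakry-\'Emery criterion~\cite{BGL}. With
$b:=\mu x/2$, formula~\eqref{eq:q} becomes
\[
  q(x,x+\xi)=\gamma(\xi)\,e^{-\ip{b}{\xi}}/z(x+\xi).
\]

\paragraph{Removing (a):}
Let $L=\mu=1/d$, $M=d^2$, $g(x)=M(x_1-1)_+$ and $\eps=0.01$, and let
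$d\to\infty$. Then $A_0=0$, condition (b) holds, and $\eta\asymp d^{-3}$.
The asserted bound on the mixing time would be $O(d^4\log d)$.

Let $x$ lie in $A:=\{x:x_1\ge2,\ |x|\le d\}$, so that $|b|\le\frac12$.
Then $\phi_x(\xi)\ge\ip{b+Me_1}{\xi}$, with equality when $\xi_1\ge-1$.
Since $2\eta(b_1+M)\le1$ for large $d$, completing the square gives
$z(x)\ge\frac12e^{\eta|b+Me_1|^2}$. Jensen's inequality gives
$z(y)\ge e^{-M\sqrt{2\eta}}$ for every $y$. The probability of leaving $x$
is therefore at most
\[
  \int\sqrt{pq}\le\sqrt2\,
  \exp\Big(M\sqrt{\eta/2}+\frac{\eta|b|^2}2-\frac{\eta M^2}4\Big)
  \le e^{-c'd}
\]
for some $c'>0$ and all large $d$, because $\eta M^2\asymp d$. Now
$\pi_0(A)\to\mathbb P(\mathcal N(0,1)\ge2)>0.02$, whereas $\pi(A)\to0$.
Hence $\Tmix(0.01)\ge e^{c'd/2}$ for large $d$.

\paragraph{Removing the bound on $1/\mu$:}
Fix $d$, let $g(x)=-x_1$, $L=M=A_0=1$ and $\eps=\frac12$, and let
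$\mu\to0$. Implied constants may depend on $d$. Then (a) holds,
$\eta\asymp\mu^2$, and $\pi=\mathcal N(e_1/\mu,I/\mu)$. The asserted bound
would be $O(1/(\eta\mu))$. We show that $\Tmix(\frac12)$ exceeds
$n_*:=\lfloor\log(1/\mu)/(8\eta\mu)\rfloor$.

Here $z(y)=e^{\eta|\mu y/2-e_1|^2}$. Uniformly over $|x|\le3/\mu$,
\[
  \min(p,q)=\gamma(\xi)\exp\big(-\ip{b}{\xi}+\min(\xi_1,0)-\theta\big),
  \qquad0\le\theta=O\big(\eta(1+|\xi|^2)\big).
\]
Expanding the exponential, a step from $x$ has mean
$\eta(e_1-\mu x)+O(\eta^{3/2})$ and second moment $O(\eta)$. Let
$Z_n:=(1-\eta\mu)^{-n}(e_1-\mu X_n)$, and stop this process when
$|Z_n-e_1|>\frac12$. Before it stops, $|X_n|\le3/\mu$. For $n\le n_*$ we
have $(1-\eta\mu)^{-n}\le2\mu^{-1/8}$. Up to time $n_*$, the norms of the
conditional means of the increments thus sum to
$O(n_*\mu^{7/8}\eta^{3/2})=o(1)$, and their conditional variances sum to
$O(n_*\mu^{7/4}\eta)=o(1)$.

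Since $Z_0\to e_1$ in probability, Doob's maximal inequality shows that,
with probability $1-o(1)$, the process has not stopped by time $n_*$. On
that event, $|e_1-\mu X_n|\ge\mu^{1/8}/4$ for every $n\le n_*$. Under
$\pi$, by contrast, $\E|e_1-\mu X|^2=\mu d$. Hence
$\Tmix(\frac12)>n_*$ for small $\mu$.

\end{document}
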